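# On the intrinsic core of convex cones: a direct proof of the dual representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear scalarization in vector optimization relies on describing the generalized interior of a cone by linear functionals. Let $K$ be a convex cone with nonempty intrinsic core in a real linear space. Khazayel, Farajzadeh, Günther and Tammer proved that a point of the algebraic closure of $K$ lies in the intrinsic core exactly when every linear functional that is nonnegative and not identically zero on $K$ is positive at that point. We give a short proof from the definitions, Zorn's lemma and the connectedness of $[0,1]$. It adapts the classical maximal subspace argument for open convex sets, and it quotes no separation or extension theorem. The bipolar formula for such cones becomes a consequence instead of a prerequisite. We also recover the companion theorem on dual cones under its original hypotheses; its equalities concern algebraically closed cones in finite dimension.

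**Keywords:** Linear space, convex cone, intrinsic core, dual cone, lineality space, separation theorem

**Mathematics Subject Classification:** 06F20, 46A22, 46A40, 52A05

## 1 Introduction

In vector optimization, objective values are compared by means of a convex cone $K$ in a real linear space $E$, and weak solution concepts use an interior of $K$. The core of $K$ is empty whenever $K$ does not span $E$. In that case one may turn to the intrinsic core $\operatorname{icor}K$, and $K$ is called relatively solid if this set is nonempty.

The main theorem of Khazayel, Farajzadeh, Günther and Tammer [10, Th. 3.1] describes the intrinsic core through the dual cone $K'$ and its lineality space $l(K')$. If $K$ is relatively solid and $\Omega$ lies between $K$ and its algebraic closure, then

$$\operatorname{icor}K=\{y\in\Omega\mid \forall\,x'\in K'\setminus l(K'):\ x'(y)>0\}=\operatorname{icor}K'',$$

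where $K''\subseteq E$ is the bipolar cone. An analogous formula holds for the core of a solid cone. The difficulty is to produce a functional which detects that a point is not in $\operatorname{icor}K$. We know of the following ways to do this.

- The proof in [10] starts from the support theorem of Holmes [7, p. 21] and derives two further separation results from it. It also uses the bipolar formula of Adán and Novo [2, Prop. 2.2], identities between intrinsic core and algebraic closure (see [1, Prop. 3 and 4]), and Jahn [8, Lem. 3.21] for solid cones.
- For solid sets, one can apply the Hahn–Banach theorem to a Minkowski gauge (see Cuong, Mordukhovich, Nam and Cartmell [4, Th. 3.3 and 3.4]). The relatively solid case is reduced to this one by passing to the affine hull (see Díaz Millán and Roshchina [5, Sec. 4]), after which the functional has to be extended to $E$.
- In spaces with an order unit, one can use maximal order ideals (Kadison [9], Bonsall [3]), maximal cones (see Schweighofer [15, Th. 7.1.13]) or extensions of positive functionals (see Paulsen and Tomforde [11, Th. 2.14]). For a cone that is only relatively solid, the same reduction and extension are added.

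Our proof is closest to the classical direct proof of the geometric Hahn–Banach theorem for open convex sets (see Schaefer [14, Ch. II, 3.1] and, especially, the account by Fernández y Fernández Arroyo [6, Sec. 3]). A finite dimensional relative is Rockafellar [13, Th. 11.2]. From that proof we borrow the maximal subspace, the resulting division of $E$ into three parts, and the use of connectedness.

What we change is the segment to which connectedness is applied. We join a point of $K$ to a point of $-\operatorname{icor}K$. This segment stays in the span of $K$, where the definition of the intrinsic core already gives all the room that is needed. Hence the argument runs in $E$ itself, although $\operatorname{icor}K$ need not be open in $E$. It also gives the sign of the functional on all of $K$ at once. The gauge, the reduction to the affine hull, the extension step and the auxiliary results listed above are no longer needed.

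Section 2 contains the definitions, one elementary lemma and the separation argument. In Section 3, we prove [10, Th. 3.1] in full and deduce [10, Th. 3.5]. Section 4 does the same for the dual cone theorem [10, Th. 4.1], and Section 5 concludes. The formulas are known, and our contribution is their proof. None of the cited results is used in it.

## 2 Preliminaries in linear spaces

We keep the notation of [10]. Let $E$ be a real linear space with algebraic dual $E'$, and write $\mathbb R_+=[0,\infty)$ and $\mathbb R_{++}=(0,\infty)$. A convex cone is a nonempty set $K\subseteq E$ with $\mathbb R_+\cdot K=K=K+K$. Its lineality space is $l(K):=K\cap(-K)$, and $K-K=\operatorname{span}K=\operatorname{aff}K$.

The intrinsic core of $K$ is

$$\operatorname{icor}K:=\{a\in K\mid \forall\,v\in K-K\ \ \exists\,\delta>0:\ a+[-\delta,\delta]\cdot v\subseteq K\}.\tag{1}$$

Letting $v$ range over $E$ instead defines the core $\operatorname{cor}K$. The cone is solid if $\operatorname{cor}K\ne\emptyset$, and relatively solid if $\operatorname{icor}K\neq\emptyset$.

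The algebraic closure $\operatorname{acl}K$ consists of the points $x\in E$ for which there is $k\in K$ with $tk+(1-t)x\in K$ for all $t\in(0,1]$. Taking $t=1/2$ shows that $\operatorname{acl}K\subseteq K-K$. We call $K$ algebraically closed if $\operatorname{acl}K=K$.

Finally, put

$$\begin{aligned}
K'&:=\{x'\in E'\mid\forall\,k\in K:\ x'(k)\ge0\},\\
K''&:=\{x\in E\mid\forall\,x'\in K':\ x'(x)\ge0\},\\
K''_+&:=\{x\in E\mid\forall\,x'\in K'\setminus\{0\}:\ x'(x)>0\},\\
K''_\oplus&:=\{x\in E\mid\forall\,x'\in K'\setminus l(K'):\ x'(x)>0\}.
\end{aligned}$$

The elements of $l(K')$ are the functionals that vanish on $K$. The set $K''$ is a convex cone which contains $K$ and has the same dual cone as $K$.

### 2.1 Elementary properties of convex cones

**Lemma 2.1** *For every convex cone $K\subseteq E$, the following hold:*

1° $\mathbb R_{++}\cdot\operatorname{icor}K+K\subseteq\operatorname{icor}K$.

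2° $\operatorname{icor}K\subseteq K''_\oplus$.

3° *If $K\ne l(K)$, then $0\notin\operatorname{icor}K$.*

**Proof:** Let $a\in\operatorname{icor}K$.

1° For $\lambda>0$, $k\in K$ and $v\in K-K$, the point $\lambda a+k+tv=\lambda(a+\frac t\lambda v)+k$ lies in $K$ when $|t|$ is small.

2° If $x'\in K'\setminus l(K')$, then $x'(k)>0$ for some $k\in K$. Choose $\delta>0$ with $a-\delta k\in K$. Then $x'(a)\ge\delta x'(k)>0$.

3° If $a=0$, then (1) gives $-k\in K$ for every $k\in K$, so $K=l(K)$. □

### 2.2 Separation by a maximal subspace

The next proposition carries all the difficulty.

**Proposition 2.2** *Let $K\subseteq E$ be a relatively solid, convex cone, and let $M$ be a linear subspace with $M\cap\operatorname{icor}K=\emptyset$. Then some $x'\in K'\setminus l(K')$ vanishes on $M$.*

**Proof:** Write $A:=\operatorname{icor}K$. The subspaces that contain $M$ and miss $A$ are closed under unions of nonempty chains. By Zorn's lemma, there is a maximal one, say $H$. For $x\notin H$, maximality gives $h+\lambda x\in A$ with $h\in H$, and necessarily $\lambda\ne0$. Dividing by $|\lambda|$, we obtain

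$$E=H\cup(H+A)\cup(H-A).\tag{2}$$

Since $K+A\subseteq A$ and $A$ misses $H$, we also have

$$(H+K)\cap(H-A)=\emptyset=(H-K)\cap(H+A).\tag{3}$$

Fix $u\in A$. We claim that, for each $k\in K$, the segment

$$z(t):=(1-t)k-tu,\qquad t\in[0,1],$$

meets $H$. If it does not, then (2) and (3) show that $[0,1]$ is the disjoint union of the two sets

$$I_\pm:=\{t\in[0,1]\mid z(t)\in H\pm A\}=\{t\in[0,1]\mid z(t)\in H\pm K\}.$$

Here $0\in I_+$ and $1\in I_-$. Both sets are open in $[0,1]$. Indeed, if $z(t)\in H\pm A$, then (1) with $v=k+u$ gives

$$z(s)=z(t)+(t-s)(k+u)\in H\pm K$$

for all $s$ near $t$. This contradicts the connectedness of $[0,1]$ and proves the claim.

So $z(t)\in H$ for some $t$, and $t<1$ because $u\notin H$. Thus $K\subseteq H+\mathbb R_+u$, and (2) yields $E=H\oplus\mathbb Ru$. The functional $x'(h+\lambda u):=\lambda$, where $h\in H$, vanishes on $M$, is nonnegative on $K$, and equals $1$ at $u$. □

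Taking $K=\mathbb R_+y$, whose intrinsic core is $\mathbb R_{++}y$ for $y\neq 0$, gives a familiar fact of linear algebra.

**Corollary 2.3** *If $M\subseteq E$ is a linear subspace and $y\in E\setminus M$, then some $x'\in E'$ vanishes on $M$ and has $x'(y)>0$.*

## 3 Representations of the intrinsic core of convex cones

Assertions 3° and 4° below together form the main theorem [10, Th. 3.1]. Assertion 2° is the bipolar formula of Adán and Novo [2, Prop. 2.2], which we deduce from 1° by the perturbation argument that is customary for order units.

**Theorem 3.1** *For every relatively solid, convex cone $K\subseteq E$, the following hold:*

1° *If $K\neq l(K)$, then $\operatorname{icor}K=K''_\oplus$.*

2° $\operatorname{acl}K=K''$.

3° *If $K\subseteq\Omega\subseteq\operatorname{acl}K$, then $\operatorname{icor}K=K''_\oplus\cap\Omega=\operatorname{icor}K''$.*

4° *If $K$ is solid, then $\operatorname{cor}K=K''_+=\operatorname{cor}K''$.*

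Every solid cone is relatively solid, so 4° applies to all solid, convex cones.

**Proof:** Write $A:=\operatorname{icor}K$ and fix $u\in A$.

1° Lemma 2.1 gives $A\subseteq K''_\oplus$ and $0\notin A$. Let $y\notin A$. If the line $\mathbb Ry$ misses $A$, then Proposition 2.2 with $M=\mathbb Ry$ gives $x'\in K'\setminus l(K')$ with $x'(y)=0$. Otherwise $-y\in A$. Then Proposition 2.2 with $M=\{0\}$ gives some $x'\in K'\setminus l(K')$, and $x'(y)<0$ by Lemma 2.1 (2°). In both cases $y\notin K''_\oplus$.

2° Letting $t\to0$ in $x'(tk+(1-t)x)\ge0$, for $x'\in K'$, shows that $\operatorname{acl}K\subseteq K''$. Conversely, let $x\in K''$. If $K\ne l(K)$, then $tu+(1-t)x\in K''_\oplus=A\subseteq K$ for all $t\in(0,1]$, so $x\in\operatorname{acl}K$. If $K=l(K)$, then $x\in K$, since otherwise Corollary 2.3 with $M=K$ and $y=-x$ would give $x'\in K'$ with $x'(x)<0$.

3° If $K=l(K)$, then $K''=\Omega=K=A$ and $K''_\oplus=E$, so the assertion holds. Let $K\ne l(K)$. The first equality follows from 1°, because $A\subseteq\Omega$. By 2°, we have $K\subseteq K''\subseteq K-K$. Hence $K$ and $K''$ have the same span, and (1) gives $A\subseteq\operatorname{icor}K''$. They also have the same dual cone, so Lemma 2.1 (2°), applied to $K''$, gives $\operatorname{icor}K''\subseteq K''_\oplus=A$.

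4° A solid cone spans $E$. Therefore $\operatorname{cor}K=A$, $\operatorname{cor}K''=\operatorname{icor}K''$ and $l(K')=\{0\}$, and the last equality gives $K''_+=K''_\oplus$. If $K\ne l(K)$, apply 1° and 3°. If $K=l(K)$, then $K=E$ and all three sets equal $E$. □

**Remark 3.2** The theorem contains the support form of the Hahn–Banach theorem, which is why we did not quote that theorem. Let $p$ be a sublinear function on a real linear space $X$, and let $x_0\in X$. The cone $K=\{(x,t)\mid p(x)\le t\}$ has $(0,1)$ in its core, but not $(x_0,p(x_0))$. By 4°, some $x'\in K'$ vanishes at the second point and equals $1$ at the first. Writing $x'(x,t)=t-g(x)$, we get a linear function $g\le p$ with $g(x_0)=p(x_0)$.

The further representations in [10, Th. 3.5], which are obtained there with the help of Popovici [12, Lem. 2.1], now follow directly.

**Corollary 3.3** *Let $K\subseteq E$ be a convex cone and $u\in\operatorname{icor}K$.*

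1° *We have*

$$\begin{aligned}
\operatorname{icor}K&=\bigcup_{\alpha>0}\{x\in E\mid\forall\,x'\in K':\ x'(x)\ge\alpha x'(u)\},\\
\operatorname{aff}K&=\bigcup_{\alpha>0}\{x\in E\mid\forall\,x'\in K':\ x'(x)\le\alpha x'(u)\}.
\end{aligned}$$

2° *If $K'\ne l(K')$ or $K'=\{0\}$, then*

$$\begin{aligned}
\operatorname{icor}K=K''_\oplus&=\bigcup_{\alpha>0}\{x\in E\mid\forall\,x'\in K'\setminus l(K'):\ x'(x)\ge\alpha x'(u)\},\\
\operatorname{acl}K&=\bigcap_{\beta<0}\{x\in E\mid\forall\,x'\in K'\setminus l(K'):\ x'(x)>\beta x'(u)\}.
\end{aligned}$$

**Proof:**

1° The two unions run over the sets $\alpha u+K''$ and $\alpha u-K''$. By (1), each $x\in\operatorname{icor}K$ has $x-\alpha u\in K$ for small $\alpha>0$, and each $x\in K-K$ has $\alpha u-x\in K$ for large $\alpha$. Conversely, Theorem 3.1 (2°, 3°) gives $\alpha u+K''\subseteq K''_\oplus\cap K''=\operatorname{icor}K$ and $\alpha u-K''\subseteq K-K$.

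2° If $K'=\{0\}$, then $K''=E$, and all the sets equal $E$ by Theorem 3.1 (2°, 3°). If $K'\neq l(K')$, then $K\ne l(K)$, so $\operatorname{icor}K=K''_\oplus$. As $u\in K''_\oplus$, the union lies in $K''_\oplus$, and it contains the first union of 1°. For the same reason, the intersection contains $K''=\operatorname{acl}K$. Conversely, a point $x$ of the intersection has $x-\beta u\in K''_\oplus\subseteq K$ for all $\beta<0$. Applying $x'\in K'$ and letting $\beta\to0$ gives $x\in K''$. □

## 4 Representations of the intrinsic core of dual cones

For the second main result of [10], namely [10, Th. 4.1], we need the sets

$$\begin{aligned}
K'_+&:=\{x'\in E'\mid\forall\,k\in K\setminus\{0\}:\ x'(k)>0\},\\
K'_\oplus&:=\{x'\in E'\mid\forall\,k\in K\setminus l(K):\ x'(k)>0\}.
\end{aligned}$$

No further separation argument is required.

**Theorem 4.1** *For every convex cone $K\subseteq E$, the following hold:*

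1° $\operatorname{cor}K'\subseteq K'_+$.

2° *If $\dim E<\infty$, $K$ is algebraically closed and $K'$ is solid, then $\operatorname{cor}K'=K'_+$.*

3° *If $K$ is relatively solid and algebraically closed, then $\operatorname{icor}K'\subseteq K'_\oplus$.*

4° *If $\dim E<\infty$ and $K$ is algebraically closed, then $\operatorname{icor}K'=K'\cap K'_\oplus$.*

**Proof:**

1° Let $x'\in\operatorname{cor}K'$ and $k\in K\setminus\{0\}$. Corollary 2.3 gives $y'\in E'$ with $y'(k)>0$. For small $\delta>0$ we have $x'-\delta y'\in K'$, so $x'(k)\ge\delta y'(k)>0$.

3° Let $x'\in\operatorname{icor}K'$ and $k\in K\setminus l(K)$. By Theorem 3.1 (2°), $-k\notin K=K''$, so some $y'\in K'$ has $y'(k)>0$. Again $x'-\delta y'\in K'$ for small $\delta>0$, and so $x'(k)>0$.

2°, 4° In finite dimension, every convex cone is relatively solid: choose a basis of its span inside the cone, and observe that the sum of the basis vectors satisfies (1). Identify $(E')'$ with $E$. The dual cone of $K'$ is then $K''$, which equals $K$ by Theorem 3.1 (2°). Now apply Theorem 3.1 to the cone $K'$. Its assertion 4° gives 2°, and its assertion 3° with $\Omega=K'$ gives 4°. □

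## 5 Conclusions

The dual description of the intrinsic core of a relatively solid, convex cone $K$ rests on one observation: a subspace that is maximal among those missing $\operatorname{icor}K$ meets every segment from $K$ to $-\operatorname{icor}K$. Such a subspace is therefore a hyperplane with $K$ on one side. Theorems 3.1, 3.5 and 4.1 of [10] follow from this observation with their original hypotheses, and so does the bipolar formula on which their earlier proofs depend.
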